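# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR A NONSMOOTH NEWTON METHOD ON NONDEGENERATE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Nagel proved that a nonsmooth Newton method for semidefinite programs converges locally quadratically under linear independence of the constraints and a nondegeneracy condition, whether or not strict complementarity holds. We give a short, self-contained proof of their theorem. Two elementary inequalities for the matrix absolute value replace both the structural analysis of the generalized Jacobian and the theory of semismooth matrix functions. Under the same assumptions, the proof also yields an explicit radius of convergence and an explicit rate constant.

**Keywords:** Semidefinite programs, nonsmooth Newton method, quadratic convergence, nondegeneracy, matrix absolute value.

# 1 Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, consider the semidefinite program

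$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

together with its *optimality conditions*

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\ S\succeq0,\ XS=0. \tag{2}$$

The last three conditions amount to the single equation $X+S=|X-S|$, so a nonsmooth Newton method can be applied to (2). Kanzow and Nagel [9, Theorems 4.6 and 4.7] showed that this method is locally quadratically convergent if the $A_i$ are linearly independent and the solution is nondegenerate in the sense recalled in Section 4. Strict complementarity, $X^*+S^*\succ0$, is not required.

Their proof has three ingredients. They compute the limiting Jacobians at the solution, using symmetric Kronecker products and subsequences of eigenbases. They quote the strong semismoothness of the matrix absolute value, a substantial theorem of Sun and Sun [14] whose proof uses perturbation estimates for eigenvectors (see also [5]). Finally, they apply the general convergence theorem of Qi [12].

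Later work clarified the hypothesis. Flegel and Kanzow [8] identified it with the primal and dual nondegeneracy of Alizadeh, Haeberly and Overton [1]. Chan and Sun [4] proved that primal and dual nondegeneracy together are equivalent to nonsingularity of the B-subdifferential, and also of Clarke's Jacobian. Their route, the closest alternative to [9] that we know, uses the block description of these Jacobians from [11] and the second order conditions of [13]. The recent analyses [7, 10] of corrected Newton methods still quote both the block description and strong semismoothness.

We prove the theorem of [9] without any of these results. Let $D$ be a limiting derivative of the absolute value at a symmetric matrix $Z$. The proof rests on two inequalities:

$$\big\|\,|Z^*|-D[Z^*]\,\big\|\le\frac4\delta\,\|Z-Z^*\|^2$$

if all nonzero eigenvalues of the symmetric matrix $Z^*$ have modulus at least $\delta>0$, and

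$$\|Z\|\,\big(U+V-D[U-V]\big)\bullet(U+V)\ \ge\ (|Z|-Z)\bullet U^2+(|Z|+Z)\bullet V^2$$

if $U,V$ are symmetric and $U\bullet V=0$. The first bounds the linearization error, and the second leads to a bound for the inverse of the Newton operator. Both hold for every $Z$ and have right-hand sides that are continuous in $Z$. It is therefore enough to check them for nonsingular $Z$, where each is a short computation in an eigenbasis, and no limiting Jacobian is ever computed. Beyond linear algebra and elementary compactness, we use only the inverse function theorem.

Section 2 describes the method, and Section 3 proves the two inequalities. The convergence theorem follows in Section 4. Section 5 gives two examples, and Section 6 contains final remarks.

Our notation is as follows. The space $\mathcal S^{n\times n}$ of real symmetric matrices carries the inner product $A\bullet B:=\operatorname{tr}(AB)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the Euclidean norm of a vector or of a triple $W=(X,\lambda,S)$. We write $A\succeq0$ ($A\succ 0$) for positive semidefiniteness (definiteness), and $|Z|:=(Z^2)^{1/2}$. Finally,

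$$\mathcal AX:=(A_i\bullet X)_{i=1}^m,\qquad \mathcal A^T\lambda:=\sum_{i=1}^m\lambda_iA_i,\qquad \mathcal N:=\ker\mathcal A,$$

so that $\mathcal N^\perp$ is the range of $\mathcal A^T$.

# 2 The Nonsmooth Newton Method

For $W=(X,\lambda,S)\in\mathcal S^{n\times n}\times\mathbb R^m\times\mathcal S^{n\times n}$, put $Z:=X-S$ and

$$\Theta(W):=\big(\mathcal A^T\lambda+S-C,\ \ \mathcal AX-b,\ \ X+S-|Z|\big).$$

If $X,S\succeq0$ and $XS=0$, then $(X+S)^2=Z^2$, so $X+S=|Z|$. Conversely, $X+S=|Z|$ means that

$$2X=|Z|+Z,\qquad 2S=|Z|-Z, \tag{3}$$

and these are positive semidefinite matrices with product zero. Thus the zeros of $\Theta$ are the solutions of (2).

The *B-subdifferential* $\partial_B\Theta(W)$ consists of all limits of derivatives of $\Theta$ along sequences of points of differentiability tending to $W$. The method of [9] reads as follows.

**Algorithm 2.1**

(S.0) Take a starting triple $W^0$ and a tolerance $\varepsilon\ge0$. Put $k:=0$.

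(S.1) Terminate if $\|\Theta(W^k)\|\le\varepsilon$.

(S.2) Pick any $H^k\in\partial_B\Theta(W^k)$ and determine $W^{k+1}$ from $H^k(W^{k+1}-W^k)=-\Theta(W^k)$.

(S.3) Increase $k$ by one and return to (S.1).

Throughout the paper, we write spectral decompositions of two symmetric matrices $Z,Z^*$, with orthonormal eigenvectors, as

$$Z=\sum_i z_i\,q_iq_i^T,\qquad Z^*=\sum_l\pi_l\,p_lp_l^T,\qquad\text{and set}\quad c_{il}:=q_i^Tp_l .$$

The following facts are classical (see [3] for (a) and [14] for (b)). We include their proofs.

**Proposition 2.2** *For $Z,Z^*\in\mathcal S^{n\times n}$, the following statements hold:*

*(a) $\big\|\,|Z|-|Z^*|\,\big\|^2\le\sum_{i,l}(z_i-\pi_l)^2c_{il}^2=\|Z-Z^*\|^2$.*

*(b) The absolute value is differentiable at $Z$ if and only if $Z$ is nonsingular. Its derivative $D_Z$ is then given by*

$$q_i^TD_Z[Y]\,q_j=\omega_{ij}\,q_i^TYq_j,\qquad \omega_{ij}:=\frac{z_i+z_j}{|z_i|+|z_j|}\in[-1,1]. \tag{4}$$

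**Proof.** (a) We have $q_i^T(Z-Z^*)p_l=(z_i-\pi_l)c_{il}$ and $q_i^T(|Z|-|Z^*|)p_l=(|z_i|-|\pi_l|)c_{il}$. Square these identities and sum over $i,l$.

(b) If $Zq=0$ for a unit vector $q$, then $|Z+sqq^T|=|Z|+|s|qq^T$ is not differentiable at $s=0$. On the other hand, squaring is a bijection of the positive definite matrices, and its derivative $Y\mapsto EY+YE$ is invertible at each $E\succ0$. By the inverse function theorem, $|Z|=(Z^2)^{1/2}$ is therefore differentiable at nonsingular $Z$. Differentiating $|Z|^2=Z^2$ gives $|Z|D_Z[Y]+D_Z[Y]|Z|=ZY+YZ$, which is (4). $\square$

Let $\mathcal D(Z)$ be the set of all limits of $D_{Z_k}$ with $Z_k$ nonsingular and $Z_k\to Z$. It is nonempty, because nonsingular matrices are dense and $|\omega_{ij}|\le1$. Since $\omega_{ii}z_i=|z_i|$, passing to the limit in (4) gives

$$D[Z]=|Z|\qquad\text{for all }D\in\mathcal D(Z). \tag{5}$$

Apart from the term $|X-S|$, the mapping $\Theta$ is affine. Hence $\partial_B\Theta(W)$ consists of the operators

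$$H(U,y,V)=\big(\mathcal A^Ty+V,\ \ \mathcal AU,\ \ U+V-D[U-V]\big),\qquad D\in\mathcal D(Z). \tag{6}$$

# 3 Two Estimates for the Matrix Absolute Value

This section does not involve the semidefinite program. We begin with the linearization error $|Z^*|-|Z|-D[Z^*-Z]$, which equals $|Z^*|-D[Z^*]$ by (5).

**Lemma 3.1** *Let $Z,Z^*\in\mathcal S^{n\times n}$, and suppose that every nonzero eigenvalue of $Z^*$ has modulus at least $\delta>0$. Then every $D\in\mathcal D(Z)$ satisfies*

$$\big\|\,|Z^*|-D[Z^*]\,\big\|\le\frac4\delta\,\|Z-Z^*\|^2 .$$

**Proof.** By continuity, we may take $Z$ nonsingular and $D=D_Z$. Let $h$ be the matrix with entries $h_{il}:=|z_i-\pi_l|\,|c_{il}|$, and let $G:=hh^T$. By Proposition 2.2 (a), $\|G\|\le\|h\|^2=\|Z-Z^*\|^2$.

Fix $i,j$ and put $t:=|z_i|+|z_j|$. By (4),

$$R_{ij}:=q_i^T\big(|Z^*|-D[Z^*]\big)q_j=\sum_l\big(|\pi_l|-\omega_{ij}\pi_l\big)\,c_{il}c_{jl}.$$

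We bound this sum in two ways. First, expanding the products verifies that

$$t\big(|\pi_l|-\omega_{ij}\pi_l\big)=(z_i-\pi_l)(z_j-\pi_l)-(|z_i|-|\pi_l|)(|z_j|-|\pi_l|)+\big(|z_iz_j|-z_iz_j\big).$$

The last term contributes nothing to the sum: it vanishes if $i=j$, and $\sum_lc_{il}c_{jl}=q_i^Tq_j=0$ if $i\ne j$. Each of the other two terms has modulus at most $|z_i-\pi_l|\,|z_j-\pi_l|$. Hence

$$t\,|R_{ij}|\le2G_{ij}. \tag{7}$$

Second, since $\pi_l=0$ or $|\pi_l|\ge\delta$, we have

$$(\delta-t)|\pi_l|\le(|\pi_l|-t)|\pi_l|\le(|\pi_l|-|z_i|)(|\pi_l|-|z_j|)\le|z_i-\pi_l|\,|z_j-\pi_l| .$$

Together with $0\le|\pi_l|-\omega_{ij}\pi_l\le2|\pi_l|$, this gives

$$(\delta-t)\,|R_{ij}|\le2G_{ij} \tag{8}$$

for $t\le\delta$. For $t>\delta$, inequality (8) is trivial.

Adding (7) and (8) yields $\delta|R_{ij}|\le4G_{ij}$ for all $i,j$. Thus $\delta\|R\|\le4\|G\|\le4\|Z-Z^*\|^2$. $\square$

The idea behind (7), writing a Taylor remainder in the eigenbases of both matrices, is familiar from the perturbation theory of smooth matrix functions; see, e.g., [6]. Inequality (7) alone is too weak when $z_i$ and $z_j$ are both near zero, which is the situation created by a failure of strict complementarity. Inequality (8) covers this case.

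The second estimate concerns the last component of (6).

**Lemma 3.2** *Let $Z,U,V\in\mathcal S^{n\times n}$ with $U\bullet V=0$. Then every $D\in\mathcal D(Z)$ satisfies*

$$\|Z\|\,\big(U+V-D[U-V]\big)\bullet(U+V)\ \ge\ (|Z|-Z)\bullet U^2+(|Z|+Z)\bullet V^2 .$$

**Proof.** Again we may take $Z$ nonsingular and $D=D_Z$. Write $U_{ij}:=q_i^TUq_j$ and $V_{ij}:=q_i^TVq_j$. From (4) and $U\bullet V=0$, we get

$$\big(U+V-D[U-V]\big)\bullet(U+V)=\sum_{i,j}\Big((1-\omega_{ij})U_{ij}^2+(1+\omega_{ij})V_{ij}^2\Big).$$

Since $|z_i|+|z_j|\le2\|Z\|$, the coefficients satisfy

$$\|Z\|\,(1\mp\omega_{ij})\ \ge\ \tfrac12\big(|z_i|\mp z_i\big)+\tfrac12\big(|z_j|\mp z_j\big).$$

By symmetry in $i$ and $j$, the left-hand side of the assertion is therefore at least

$$\sum_i(|z_i|-z_i)\|Uq_i\|^2+\sum_i(|z_i|+z_i)\|Vq_i\|^2,$$

and this is its right-hand side. $\square$

Exploiting the orthogonality of primal and dual directions is a standard device in nonsingularity proofs; compare [2, 4]. The useful feature of Lemma 3.2 is that its lower bound does not depend on $D$.

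# 4 Local Convergence Analysis

Fix a solution $W^*=(X^*,\lambda^*,S^*)$ of (2) and any one spectral decomposition $Z^*:=X^*-S^*=\sum_l\pi_lp_lp_l^T$. Let $\alpha,\beta,\gamma$ be the sets of indices $l$ with $\pi_l>0$, $\pi_l=0$ and $\pi_l<0$, respectively. The hypotheses of [9], with their original labels, are the following.

**Assumption 4.1**

*(A.1) The matrices $A_1,\dots,A_m$ are linearly independent.*

*(A.4) Let $\sigma^-_{ij},\sigma^+_{ij}\ge0$ be any weights, symmetric in $i,j$, with $\sigma_{ij}^-+\sigma_{ij}^+>0$ and*

$$\sigma^-_{ij}=0\ \text{ on }(\alpha\times\alpha)\cup(\alpha\times\beta)\cup(\beta\times\alpha),\qquad \sigma^+_{ij}=0\ \text{ on }(\beta\times\gamma)\cup(\gamma\times\beta)\cup(\gamma\times\gamma).$$

*Then $(0,0)$ is the only pair $(U,V)\in\mathcal N\times\mathcal N^\perp$ satisfying*

$$\sigma^-_{ij}\,p_i^TUp_j+\sigma^+_{ij}\,p_i^TVp_j=0\qquad\text{for all }i,j. \tag{9}$$

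In [9], the equations (9) are written as one vector equation, using the orthonormal basis of $\mathcal S^{n\times n}$ formed by $p_ip_i^T$ and $(p_ip_j^T+p_jp_i^T)/\sqrt2$ for $j<i$.

We need (A.4) only to show that the nonnegative number

$$\nu:=\min\big\{S^*\bullet U^2+X^*\bullet V^2\ \big|\ U\in\mathcal N,\ V\in\mathcal N^\perp,\ \|U\|^2+\|V\|^2=1\big\}$$

is positive. The condition $\nu>0$ restates the primal and dual nondegeneracy of [1], so the next lemma is known from [8]. Testing the two extreme choices on $\beta\times\beta$ is a device also used in [4].

**Lemma 4.2** *Condition (A.4) implies $\nu>0$.*

**Proof.** By (3),

$$S^*\bullet U^2+X^*\bullet V^2=\sum_{i\in\gamma}|\pi_i|\,\|Up_i\|^2+\sum_{i\in\alpha}\pi_i\,\|Vp_i\|^2 .$$

Suppose this vanishes for some $(U,V)\in\mathcal N\times\mathcal N^\perp$. Then $Up_i=0$ for $i\in\gamma$, and $Vp_i=0$ for $i\in\alpha$.

Outside $\beta\times\beta$, put $\sigma^-_{ij}:=1$ if $i$ or $j$ lies in $\gamma$, put $\sigma^+_{ij}:=1$ if $i$ or $j$ lies in $\alpha$, and let the remaining weights be zero. With $(\sigma^-_{ij},\sigma_{ij}^+):=(0,1)$ on $\beta\times\beta$, the pair $(U,0)$ solves (9). With $(1,0)$ instead, the pair $(0,V)$ solves (9). Both choices are allowed in (A.4), so $U=V=0$. $\square$

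From now on we assume only (A.1) and $\nu>0$. Put $\rho:=\|Z^*\|$. Since $\|X^*\|,\|S^*\|\le\rho$ and $\|U^2\|\le\|U\|^2$, we have $\nu\le\rho$. In particular $Z^*\ne0$, and we may define

$$\delta:=\min\{|\pi_l|\mid\pi_l\neq0\}\le\rho,\qquad \kappa:=\frac{8\rho}{\nu\delta},\qquad a:=\min_{\|y\|=1}\|\mathcal A^Ty\|>0 .$$

The next result, taken at $W=W^*$, contains [9, Theorem 4.6].

**Theorem 4.3** *Let $W^*$ be a solution of (2) satisfying (A.1) and (A.4), or more generally (A.1) and $\nu>0$. Let $W=(X,\lambda,S)$ be such that $Z=X-S$ satisfies $\|Z-Z^*\|\le\nu/2$. Then*

$$\|U+V\|\le\frac{2\rho}{\nu}\,\big\|U+V-D[U-V]\big\|\qquad\text{for all }U\in\mathcal N,\ V\in\mathcal N^\perp,\ D\in\mathcal D(Z), \tag{10}$$

*and every element of $\partial_B\Theta(W)$ is invertible.*

**Proof.** By (3) and Proposition 2.2 (a), the matrices $|Z|-Z$ and $|Z|+Z$ lie within distance $\nu$ of $2S^*$ and $2X^*$, respectively. The right-hand side in Lemma 3.2 is thus at least

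$$(2\nu-\nu)\big(\|U\|^2+\|V\|^2\big)=\nu\|U+V\|^2.$$

Since $\|Z\|\le2\rho$, the Cauchy–Schwarz inequality gives (10).

Now let $H(U,y,V)=0$ with $H$ as in (6). Then $U\in\mathcal N$ and $V=-\mathcal A^Ty\in\mathcal N^\perp$, so (10) forces $U=V=0$, and (A.1) gives $y=0$. Hence $H$ is an injective linear map of a finite-dimensional space into itself. $\square$

We can now prove the main result, which is [9, Theorem 4.7] with explicit constants. We write $Z^k:=X^k-S^k$.

**Theorem 4.4** *Let $W^*$ be a solution of (2) satisfying (A.1) and (A.4), or more generally (A.1) and $\nu>0$. If $\|Z^0-Z^*\|\le1/(2\kappa)$, then Algorithm 2.1 is well defined for every choice of the $H^k$, and each step satisfies*

$$\|Z^{k+1}-Z^*\|\le\kappa\,\|Z^k-Z^*\|^2,\qquad \|W^{k+1}-W^*\|\le2\kappa\sqrt{1+a^{-2}}\;\|W^k-W^*\|^2 .$$

*Unless the algorithm terminates, $W^k\to W^*$. In particular, the method is locally quadratically convergent.*

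**Proof.** Suppose $e_k:=\|Z^k-Z^*\|\le1/(2\kappa)$. Since $1/(2\kappa)\le\nu/2$, Theorem 4.3 shows that $W^{k+1}$ is uniquely defined. Let $D\in\mathcal D(Z^k)$ correspond to $H^k$ in (6). By (5), the Newton equation reads

$$\mathcal A^T\lambda^{k+1}+S^{k+1}=C,\qquad\mathcal AX^{k+1}=b,\qquad X^{k+1}+S^{k+1}-D[Z^{k+1}]=0 .$$

Put $(U,y,V):=W^{k+1}-W^*$. Using (2) and $X^*+S^*=|Z^*|$, we obtain

$$V=-\mathcal A^Ty\in\mathcal N^\perp,\qquad U\in\mathcal N,\qquad U+V-D[U-V]=D[Z^*]-|Z^*| .$$

As $U\bullet V=0$, inequality (10) and Lemma 3.1 give

$$e_{k+1}=\|U-V\|=\|U+V\|\le\frac{2\rho}{\nu}\cdot\frac4\delta\,e_k^2=\kappa e_k^2\le\frac{e_k}2 .$$

By induction, this holds at every step. Moreover, $\|y\|\le\|V\|/a$ implies

$$\|W^{k+1}-W^*\|\le\sqrt{1+a^{-2}}\;e_{k+1}.$$

The remaining assertions follow from this bound and $e_k^2\le2\|W^k-W^*\|^2$. $\square$

Uniqueness of the solution [9, Corollary 4.8] also has a direct proof.

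**Corollary 4.5** *Let $W^*$ be a solution of (2) satisfying (A.1) and $\nu>0$. Then (2) has no other solution.*

**Proof.** Let $(X,\lambda,S)$ solve (2), and put $U:=X-X^*\in\mathcal N$ and $V:=S-S^*\in\mathcal N^\perp$. Then

$$0=U\bullet V=-S^*\bullet X-X^*\bullet S.$$

All four matrices on the right are positive semidefinite, so $S^*X=X^*S=0$, and hence $S^*U=X^*V=0$. Now $\nu>0$ gives $U=V=0$, and (A.1) gives $\lambda=\lambda^*$. $\square$

# 5 Illustrative Examples

We first evaluate the constants for a problem from [1], which also appears as [9, Example 5.1].

**Example 5.1** Let $n=m=3$, $b=(1,0,0)^T$, $C=\operatorname{diag}(0,0,1)$, $A_1=\operatorname{diag}(1,0,0)$ and

$$A_2=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix},\qquad A_3=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.$$

Condition (A.1) holds. The solution $X^*=A_1$, $\lambda^*=0$, $S^*=C$ is not strictly complementary, and $\rho=\sqrt2$, $\delta=1$. The elements of $\mathcal N$ and $\mathcal N^\perp$ are

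$$U=\begin{pmatrix}0&v&u\\v&-2u&w\\u&w&-2v\end{pmatrix}\qquad\text{and}\qquad V=\mathcal A^Ty.$$

They satisfy

$$\begin{aligned}S^*\bullet U^2+X^*\bullet V^2&=u^2+4v^2+w^2+y_1^2+y_2^2+y_3^2,\\ \|U\|^2+\|V\|^2&=6u^2+6v^2+2w^2+y_1^2+3y_2^2+3y_3^2 .\end{aligned}$$

Hence $\nu=1/6$ and $\kappa=48\sqrt2$. Theorem 4.4 guarantees quadratic convergence whenever $\|Z^0-Z^*\|\le1/(96\sqrt2)$.

This example also shows that (A.4) can be read in two ways. Taken literally, it allows $\sigma^+_{13}=\sigma^+_{22}=0$, and then $(0,A_2)$ solves (9). The verification in [9] considers only weights that are both positive on $\alpha\times\gamma$. The proof of Lemma 4.2 uses only such weights, so our results cover both readings.

The second example shows that the constant in Lemma 3.1 is within a factor of two of the best possible.

**Example 5.2** Let $n=1$, $Z^*=\delta$ and $Z<0$. Then $D_Z[Y]=-Y$, so $|Z^*|-D_Z[Z^*]=2\delta$. As $Z\uparrow0$, we have $\|Z-Z^*\|^2\to\delta^2$. Hence the number $4$ cannot be replaced by any number smaller than $2$.

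# 6 Final Remarks

The convergence theorem of Kanzow and Nagel, including the semismoothness estimate behind it, reduces to two entrywise computations for the matrix absolute value. The theorem itself and the role of primal and dual nondegeneracy are due to [9] and [4, 8]. Our contribution is the proof through Lemmas 3.1 and 3.2, which we have not seen in this form, and the resulting constants.

Identity (5) and both lemmas are preserved under convex combinations of the operators $D$. Theorems 4.3 and 4.4 therefore hold, with the same assumptions, constants and proofs, when $\partial_B\Theta$ is replaced by its convex hull, Clarke's generalized Jacobian. This recovers the corresponding nonsingularity statement of [4]. Our argument gives no information on convergence when $\nu=0$.

# References

[1] F. Alizadeh, J.-P. Haeberly and M.L. Overton: *Complementarity and nondegeneracy in semidefinite programming.* Mathematical Programming 77, 1997, pp. 111–128.

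[2] F. Alizadeh, J.-P. Haeberly and M.L. Overton: *Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results.* SIAM Journal on Optimization 8, 1998, pp. 746–768.

[3] H. Araki and S. Yamagami: *An inequality for Hilbert–Schmidt norm.* Communications in Mathematical Physics 81, 1981, pp. 89–96.

[4] Z.X. Chan and D. Sun: *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming.* SIAM Journal on Optimization 19, 2008, pp. 370–396.

[5] X. Chen, H. Qi and P. Tseng: *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems.* SIAM Journal on Optimization 13, 2003, pp. 960–985.

[6] C. Coine, C. Le Merdy, D. Potapov, F. Sukochev and A. Tomskova: *Resolution of Peller's problem concerning Koplienko–Neidhardt trace formulae.* arXiv:1504.03843, 2015.

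[7] F. Feng, C. Ding and X. Li: *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity.* arXiv:2402.13814, 2024.

[8] M.L. Flegel and C. Kanzow: *Equivalence of two nondegeneracy conditions for semidefinite programs.* Journal of Optimization Theory and Applications 135, 2007, pp. 381–397.

[9] C. Kanzow and C. Nagel: *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity.* Preprint 250, Institute of Applied Mathematics and Statistics, University of Würzburg, July 2003.

[10] H. Lin, Z. Luo and S. Zhou: *A semismooth Newton method with spectral correction for sparse nonlinear semidefinite programming.* arXiv:2612.48822.

[11] J.-S. Pang, D. Sun and J. Sun: *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems.* Mathematics of Operations Research 28, 2003, pp. 39–63.

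[12] L. Qi: *Convergence analysis of some algorithms for solving nonsmooth equations.* Mathematics of Operations Research 18, 1993, pp. 227–244.

[13] D. Sun: *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications.* Mathematics of Operations Research 31, 2006, pp. 761–776.

[14] D. Sun and J. Sun: *Semismooth matrix valued functions.* Mathematics of Operations Research 27, 2002, pp. 150–169.
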